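# A Short Proof of the Hausdorff Distance Bound for Approximations of Intersection Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** Jüttler and Chalmovianský bounded the one-sided Hausdorff distance from a curve segment in a closed domain to the intersection of two implicit surfaces $f=0$ and $g=0$, with the boundary of the domain added to the intersection. If both gradients have length at least $c>0$ in the domain, their inner product is at most $k<c^2$ in absolute value, and $\sqrt{f^2+g^2}\le M$ on the segment, then this distance is at most $M/\sqrt{c^2-k}$.

We prove this theorem, with the same constant, by minimizing one explicit function. The only tools are the existence of a minimum and the vanishing of the gradient at an interior minimum. No differential equation, variational principle or nonsmooth optimality condition is needed.

## 1 Introduction

When the intersection of two implicit surfaces is replaced by a parametric curve, it is easy to evaluate the two defining functions along that curve. To certify the approximation, these values must be converted into a distance. Theorem 1 of Jüttler and Chalmovianský [JC07] does this, using bounds on the two gradients. For related estimates in the plane, see [Jüt01, ASJS06].

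Two approaches to such bounds are well established. The proof in [JC07] follows a curve of steepest descent of $\sqrt{f^2+g^2}$ and estimates its length. In optimization, bounds of this type are usually derived from Ekeland's variational principle [Eke74], as in Ioffe's Basic Lemma [Iof00]. See [DIL15, Lemma 2.5] for a concise proof and [CK20] for an overview. This second argument is the shortest one known to us, and it is the closest to ours. It perturbs the function by a multiple of a distance, and it uses a one-sided slope estimate because this perturbation is not differentiable.

In this note we replace the graph of the distance, a cone, by one sheet of a hyperboloid. The hyperboloid is smooth, stays uniformly close to the cone, and is strictly less steep. As a result, the ordinary first-order condition for a minimum gives the exact constant.

The ingredients have earlier sources. Perturbing a function and then minimizing is Ekeland's idea, and Hiriart-Urruty [HU83] showed that a direct minimization suffices in finite dimensions. Smooth perturbations are the subject of [BP87]. The smoothing $\sqrt{r^2+\varepsilon^2}$ of a distance $r$ is a standard device. For instance, Clason and Valkonen [CV20] combine it with Ekeland's principle in their treatment of the Aubin property. Our contribution is the observation that, for the theorem of [JC07], this perturbation alone is enough.

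Section 2 fixes the notation and the assumptions. Section 3 contains the complete proof, an example, and a comparison with the earlier arguments. Section 4 concludes.

## 2 Preliminaries

We recall the setting of [JC07, Section 4.1].

### 2.1 The one-sided Hausdorff distance

Let $f,g:\mathbb R^3\to\mathbb R$ be differentiable. This includes the $C^3$ functions considered in [JC07]. Put

$$
h=\sqrt{f^2+g^2},\qquad C=\{\mathbf y\in\mathbb R^3\mid f(\mathbf y)=g(\mathbf y)=0\}. \tag{1}
$$

The function $h$ is continuous and nonnegative, and it is differentiable outside $C$.

Let $\Omega\subseteq\mathbb R^3$ be a closed set, which need not be bounded or convex, and write $C^*=C\cup\partial\Omega$. For a curve segment $\mathbf x:I\to\Omega$, the quantity to be estimated is

$$
\mathrm{HD}_\Omega(\mathbf x,C)=\sup_{t\in I}\ \inf_{\mathbf y\in C^*\cap\Omega}\|\mathbf x(t)-\mathbf y\|. \tag{2}
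$$

### 2.2 The gradient bounds

Throughout, $c>0$ and $0\le k<c^2$ are constants such that

$$
\|\nabla f\|\ge c,\qquad \|\nabla g\|\ge c,\qquad |\nabla f\cdot\nabla g|\le k\qquad\text{on }\Omega. \tag{3}
$$

We abbreviate $\sigma=\sqrt{c^2-k}>0$.

## 3 Error bound

We first prove the bound, and then explain which steps of the earlier proofs have been removed.

### 3.1 Hausdorff distance bound

The following computation is Lemma 3 of [JC07]. We include its proof, which is essentially the one given there.

**Lemma 1** *If (3) holds, then $\|\nabla h\|\ge\sigma$ on $\Omega\setminus C$.*

*Proof* Put $a=f/h$ and $b=g/h$. Then $\nabla h=a\nabla f+b\nabla g$ and $2|ab|\le a^2+b^2=1$, so

$$
\|\nabla h\|^2\ge (a^2+b^2)\,c^2-2|ab|\,k\ge c^2-k. \qquad\square
$$

**Theorem 1** ([JC07, Theorem 1]) *Let $f,g$ be differentiable and satisfy (3) on the closed set $\Omega$, where $c>0$ and $0\le k<c^2$. Let $M\ge0$, and let $\mathbf x:I\to\Omega$ satisfy $f(\mathbf x(t))^2+g(\mathbf x(t))^2\le M^2$ for all $t\in I$. Then*

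$$
\mathrm{HD}_\Omega(\mathbf x,C)\le\frac{M}{\sqrt{c^2-k}}. \tag{4}
$$

*Proof* Fix $\mathbf p=\mathbf x(t)$ and $\varepsilon>0$. The function

$$
\Phi(\mathbf y)=h(\mathbf y)+\sigma\sqrt{\|\mathbf y-\mathbf p\|^2+\varepsilon^2} \tag{5}
$$

is continuous and tends to infinity with $\|\mathbf y\|$. It therefore attains its minimum over the closed set $\Omega$ at some point $\mathbf q$.

If $\mathbf q\notin C^*$, then $\mathbf q$ is an interior point of $\Omega$ at which $\Phi$ is differentiable. Hence $\nabla\Phi(\mathbf q)=\mathbf 0$, which gives

$$
\|\nabla h(\mathbf q)\|=\sigma\,\frac{\|\mathbf q-\mathbf p\|}{\sqrt{\|\mathbf q-\mathbf p\|^2+\varepsilon^2}}<\sigma,
$$

contrary to Lemma 1. Thus $\mathbf q\in C^*\cap\Omega$. Moreover,

$$
\sigma\|\mathbf q-\mathbf p\|\le\Phi(\mathbf q)\le\Phi(\mathbf p)\le M+\sigma\varepsilon .
$$

Since $\varepsilon>0$ and $t\in I$ were arbitrary, (4) follows. $\square$

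*Remark 1* The cases $M=0$ and $\mathbf p\in C^*$ need no separate treatment. The proof also shows that $C^*\cap\Omega$ is nonempty. It does not use continuity of the gradients.

### 3.2 Example

The following example shows that the constant is optimal, and that the proof needs $\varepsilon>0$. Let $\Omega=\mathbb R^3$, $M>0$ and

$$
f=\alpha y_1+\beta y_2,\qquad g=\alpha y_1-\beta y_2,\qquad \alpha=\sqrt{\tfrac{c^2-k}{2}},\quad \beta=\sqrt{\tfrac{c^2+k}{2}} .
$$

Both gradients have length $c$, their inner product is $-k$, and $C$ is the $y_3$-axis. On the segment $\mathbf x(t)=(M/\sigma,0,t)$, $t\in[0,1]$, we have $h=M$, and the distance to $C$ is $M/\sigma$. So (4) is an equality.

If we took $\varepsilon=0$ in (5), we would get

$$
\Phi(\mathbf y)\ge\sigma|y_1|+\sigma|y_1-M/\sigma|\ge M=\Phi(\mathbf p).
$$

The point $\mathbf p$ would then be a minimizer, although it does not belong to $C^*$.

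### 3.3 Comparison with earlier proofs

Each of the arguments below needs Lemma 1. They differ in how they turn it into a distance bound.

*Integral curves.* The proof in [JC07] solves the differential equation $\dot{\mathbf y}=-\nabla h/\|\nabla h\|$, whose right-hand side is undefined on $C$. It needs a maximal solution, a bound on its length, a limit at its end, and the fact that this limit lies in $C^*$. The first and last of these rest on the existence and continuation theorems for differential equations. In Section 3.1, the choice of a minimizer replaces this construction.

*Ekeland's principle.* The proof of [DIL15, Lemma 2.5], applied to $h$, chooses a number $0<\lambda<\sigma$. Ekeland's principle supplies a point $\mathbf q$ within distance $M/\lambda$ of $\mathbf p$ that minimizes $h(\mathbf y)+\lambda\|\mathbf y-\mathbf q\|$. This minimum lies at the vertex of the cone, where the sum cannot be differentiated. One therefore bounds the one-sided slope of $h$ by $\lambda$, identifies this slope with $\|\nabla h\|$ outside $C$, and lets $\lambda\to\sigma$. Our proof uses neither the principle nor the slope.

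*Direct minimization with a cone.* The preceding argument can be shortened, in the manner of [HU83], by minimizing $h(\mathbf y)+\lambda\|\mathbf y-\mathbf p\|$. The minimizer may still be the vertex, so a nonsmooth step remains, and the coefficient must still be lowered from $\sigma$ to $\lambda$. Our gain over this version is smaller: it is the removal of the nonsmooth step, without an additional parameter. In (5), the single parameter $\varepsilon$ provides both differentiability and the strict inequality.

*Remark 2* The usual smooth perturbation $\lambda\|\mathbf y-\mathbf p\|^2$ loses the constant when used in the same way. For $M>0$, a minimizer satisfies $\|\mathbf q-\mathbf p\|\le\sqrt{M/\lambda}$, so the gradient of the perturbation there has length at most $2\sqrt{\lambda M}$. Requiring this bound to be less than $\sigma$ yields only the estimate $2M/\sigma$.

## 4 Conclusion

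Under the gradient bounds (3), the distance estimate of Jüttler and Chalmovianský follows from one observation: the function (5) has no critical point in $\Omega\setminus C^*$, so its minimum over $\Omega$ lies on $C^*$. The constants $M$, $c$ and $k$ are those of the original theorem. For polynomial $f$ and $g$ and a rational curve segment, the Bernstein–Bézier techniques of [JC07, Section 4.2] for computing them apply without change.

## References

- [ASJS06] M. Aigner, I. Szilágyi, B. Jüttler, and J. Schicho. Implicitization and distance bounds. In *Algebraic Geometry and Geometric Modeling*, pages 71–86. Springer, 2006.
- [BP87] J. M. Borwein and D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.*, 303:517–527, 1987.
- [CV20] C. Clason and T. Valkonen. *Introduction to Nonsmooth Analysis and Optimization*. arXiv:2001.00216, 2020.
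- [CK20] N. D. Cuong and A. Y. Kruger. Error bounds revisited. arXiv:2012.03941, 2020.
- [DIL15] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Curves of descent. *SIAM J. Control Optim.*, 53:114–138, 2015. Lemma numbering as in arXiv:1212.1231.
- [Eke74] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 47:324–353, 1974.
- [HU83] J.-B. Hiriart-Urruty. A short proof of the variational principle for approximate solutions of a minimization problem. *Amer. Math. Monthly*, 90:206–207, 1983.
- [Iof00] A. D. Ioffe. Metric regularity and subdifferential calculus. *Russian Math. Surveys*, 55:501–558, 2000.
- [Jüt01] B. Jüttler. Bounding the Hausdorff distance of implicitly defined and/or parametric curves. In T. Lyche and L. L. Schumaker, editors, *Mathematical Methods in CAGD: Oslo 2000*, pages 223–232. Vanderbilt University Press, 2001.
- [JC07] B. Jüttler and P. Chalmovianský. A predictor–corrector-type technique for the approximate parameterization of intersection curves. *Appl. Algebra Engrg. Comm. Comput.*, 18:151–168, 2007.
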